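\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asu}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Clin}{\mathcal{C}_{\operatorname{lin}}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\one}{\mathbf{1}}

\title{On Redundant Intermediate Marginals in\\ Martingale Optimal Transportation}
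\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the intermediate marginals that leave all model-independent price bounds unchanged. For arbitrary marginals $\mu_1\preceq\mu_2\preceq\mu_3$ on the real line, we show that $\mu_2$ improves no bound for any time-change invariant payoff of a continuous martingale if and only if the call prices pass an explicit test built from convex envelopes. In this case every Skorokhod embedding of $\mu_3$ from $\mu_1$ can be stopped earlier with law $\mu_2$. The test excludes improvement simultaneously for all the two-date payoffs studied by Sester. For that smaller class alone, we show that an exact decision is NP-hard.

As an application we prove that in a Black--Scholes or Bachelier market even a continuum of additional maturities improves no martingale transport bound.
\end{abstract}

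\section{Introduction}

Let call options of all strikes on a security $S$ be quoted for three maturities $t_1<t_2<t_3$. By \cite{BL}, their prices determine the marginals $\mu_1,\mu_2,\mu_3$ of every pricing measure. The martingale optimal transport (MOT) approach of \cite{BHP} bounds the price of a payoff $c(S_{t_1},S_{t_3})$ by optimizing over the set $\M(\mu_1,\mu_3)$ of martingale laws with the two outer marginals. The quotes for $t_2$ add nothing to the lower bound precisely when
\begin{equation}\label{eq_sester}
\inf_{\Q\in\M(\mu_1,\mu_2,\mu_3)}\E_\Q[c(S_{t_1},S_{t_3})]=\inf_{\Q\in\M(\mu_1,\mu_3)}\E_\Q[c(S_{t_1},S_{t_3})].
\end{equation}

The main result of Sester \cite[Proposition 2.3]{Sester} characterizes \eqref{eq_sester} for a fixed continuous $c$ of linear growth. Equality holds if and only if some optimizer of the right-hand side extends to an element of $\M(\mu_1,\mu_2,\mu_3)$, and there are equivalent conditions on sub-hedging strategies. To check any of them one has to solve a transport problem for $c$ or its dual. The only marginals shown there to satisfy \eqref{eq_sester} for every $c$ are the mixtures of $\mu_1$ and $\mu_3$, see \cite[Section 3.1.2]{Sester}.

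In this paper we ask whether the absence of improvement can be read off from the call prices alone. We allow all payoffs of a continuous price path that are invariant under time changes. Besides the payoffs $c(S_{t_1},S_{t_3})$, whose bounds remain the MOT-bounds, these include barrier, lookback and variance options. We call $\mu_2$ \emph{redundant} if it improves no bound for any of them.

Earlier results concern particular payoffs or embeddings. The maximum of a martingale under intermediate marginal constraints is studied in \cite{BHR} and \cite{HOST}, and Spence--Mirrlees payoffs are studied in \cite{NST} and \cite{BHJ}. A numerical example without improvement appears in \cite{EK}. For Gaussian marginals, the Az\'ema--Yor embeddings are ordered in time \cite{MY}, and so are the local time embeddings of \cite{CGH}. We are not aware of an earlier characterization of the laws through which \emph{all} embeddings pass.

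Our contribution has three parts.
\begin{itemize}
\item[1.] Theorem~\ref{thm_main} gives necessary and sufficient conditions for redundancy. They involve only the three call price curves and require no regularity of the marginals. For marginals supported on $N$ strikes they can be checked in $O(N^2)$ operations.
\item[2.] Black--Scholes and Bachelier marginals satisfy these conditions. Hence \eqref{eq_sester} holds for them for every $c$, and it still holds when all intermediate maturities are added.
\item[3.] If only the payoffs $c(S_{t_1},S_{t_3})$ are admitted, our conditions are sufficient but not necessary. We show that no polynomial-time criterion closes this gap unless $\mathrm{P}=\mathrm{NP}$.
\end{itemize}

Several of our tools have precursors. Cutting potentials with straight lines goes back to Chacon and Walsh \cite{CW}. Convex envelopes of differences of potentials describe shadow measures \cite{BHN}, and functions that are concave along the segments of a non-convex domain are central to Bellman function theory \cite{SZ}. The necessity of our conditions rests on a formula for the lowest price of an American option over continuous martingales with two given marginals. Its closest precursor is the bound of Hobson and Pedersen \cite{HP} for one-touch options. The recent lower bound of \cite{Mis} treats a different problem, with convex payoffs and with marginals given at all exercise dates.

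Section~\ref{sec_main} contains the setting and the main results, and Section~\ref{sec_examples} applies them to examples. The main results are proved in Section~\ref{sec_proofs}.

\section{Setting and Main Results}\label{sec_main}

After fixing notation in Section~\ref{sec_setting}, we characterize redundancy in Section~\ref{sec_char}. Section~\ref{sec_degree} quantifies the improvement when redundancy fails, and Section~\ref{sec_finite} treats finitely many strikes.

\subsection{Setting}\label{sec_setting}

The following assumption is in force throughout.

\begin{asu}
The probability measures $\mu_1,\mu_2,\mu_3$ on $\R$ have finite first moments and satisfy $\mu_1\preceq\mu_2\preceq\mu_3$ in the convex order.
\end{asu}

We write $\rho(f):=\int f\,d\rho$ and $C_\rho(y):=\int(x-y)^+\rho(dx)$, so that $C_\rho''=\rho$ in the sense of distributions. The continuous functions of at most linear growth are denoted by $\Clin(\R^d)$. The set $[\mu_1,\mu_3]:=\{\rho\mid\mu_1\preceq\rho\preceq\mu_3\}$ is uniformly integrable and weakly compact. On it, weak convergence is equivalent to uniform convergence of $C_\rho$. Our criteria are stated in terms of the \emph{calendar spreads}
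\[
h:=C_{\mu_2}-C_{\mu_1},\qquad k:=C_{\mu_3}-C_{\mu_1}.
\]
Both are $1$-Lipschitz and vanish at $\pm\infty$, and $0\le h\le k$.

As in \cite{BCH}, we represent a continuous price process as a Brownian motion run on the clock of its quadratic variation.

\begin{defn}
A \emph{model} consists of a filtered probability space satisfying the usual conditions, an $(\mathcal F_s)$-Brownian motion $B$ with $B_0\sim\mu_1$, and a finite stopping time $\tau$ such that $B_{\cdot\wedge\tau}$ is uniformly integrable and $B_\tau\sim\mu_3$. The model \emph{passes through} $\rho$ if it has a stopping time $\sigma\le\tau$ with $B_\sigma\sim\rho$. A \emph{payoff} is a Borel function $\Phi$ of $(B_{\cdot\wedge\tau},\tau)$ that is integrable in every model.
\end{defn}

Let $\underline P_{1,3}(\Phi)$ be the infimum of $\E[\Phi]$ over all models, and let $\underline P_{1,2,3}(\Phi)$ be the infimum over the models passing through $\mu_2$. We call $\mu_2$ \emph{redundant} (between $\mu_1$ and $\mu_3$) if these two values agree for every payoff. Replacing $\Phi$ by $-\Phi$ covers upper bounds.

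We use two classical facts. First, two laws admit a martingale coupling if and only if they are in convex order \cite{Strassen}. Second, every integrable law is a mixture of laws with the same mean and at most two atoms \cite[Chapter 14]{Kallenberg}. Hence each $\Q\in\M(\mu_1,\mu_3)$ is the law of $(B_0,B_\tau)$ in a \emph{two-point model}, in which $\tau$ is the exit time from an interval $(X^-,X^+)$ with $\mathcal F_0$-measurable endpoints $X^-\le B_0\le X^+$. Iterating this construction embeds every martingale with finitely many dates. Conversely, $(B_0,B_\sigma,B_\tau)$ is a martingale whenever $\sigma\le\tau$. Therefore, for $\Phi=c(B_0,B_\tau)$ with $c\in\Clin(\R^2)$, the values $\underline P_{1,2,3}(\Phi)$ and $\underline P_{1,3}(\Phi)$ are exactly the two sides of \eqref{eq_sester}.

\subsection{A Characterization of Redundant Marginals}\label{sec_char}

The elementary redundant marginals will be the members of
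\[
\EE:=\big\{\rho\in[\mu_1,\mu_3]~\big|~\rho\text{ and }\mu_3\text{ coincide on the open set }\{C_\rho>C_{\mu_1}\}\big\}.
\]
For an open set $O\subseteq\R$, let $k_O$ equal $k$ outside $O$. On each component of $O$, let it be the largest convex minorant of $k$ on that component. We set $\Lambda_O:=k-k_O$. Finally, let
\[
D:=\{(y,v)\in\R^2\mid v\le k(y)\}
\]
be the region under the graph of $k$, which is not convex unless $k=0$.

\begin{thm}\label{thm_main}
The following statements are equivalent.
\begin{itemize}
\item[(i)] The marginal $\mu_2$ is redundant.
\item[(ii)] Every model passes through $\mu_2$ once an independent uniform random variable is adjoined to $\mathcal F_0$.
\item[(iii)] The marginal $\mu_2$ lies in the closed convex hull of $\EE$.
\item[(iv)] We have $h(y)=\Psi(y,k(y))$ for all $y\in\R$, for some continuous $\Psi:D\to\R$ that is convex on every line segment contained in $D$, vanishes for $v\le0$, and is $1$-Lipschitz in $v$.
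\item[(v)] For every $n\in\N$ the recursion
\begin{equation}\label{eq_test}
r_0:=h,\qquad r_{j+1}:=\Big(r_j-\tfrac1n\Lambda_{\{r_j>0\}}\Big)^+,\quad j=0,\dots,n-1,
\end{equation}
ends with $r_n=0$.
\end{itemize}
In this case \eqref{eq_sester} holds for every $c\in\Clin(\R^2)$.
\end{thm}

Since $\mu_1,\mu_3\in\EE$, condition (iii) includes the mixtures of \cite[Section 3.1.2]{Sester}. Condition (iv) is convenient for excluding improvement. Condition (v) is convenient for guaranteeing it, since failure for one $n$ at one strike suffices.

The theorem can be iterated to cover several payoff dates and a continuum of maturities.

\begin{cor}\label{cor_continuum}
Let $(\nu_t)_{t\in[a,b]}$ be a weakly continuous family of integrable laws increasing in convex order. Suppose that $\nu_t$ is redundant between $\nu_s$ and $\nu_u$ whenever $s<t<u$. Let $a=t_1<\dots<t_n=b$ and $\Q\in\M(\nu_{t_1},\dots,\nu_{t_n})$. Then there is a martingale $(S_t)_{t\in[a,b]}$ with $(S_{t_1},\dots,S_{t_n})\sim\Q$ and $S_t\sim\nu_t$ for all $t$.
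\end{cor}

\subsection{Degree of Improvement}\label{sec_degree}

If (iii) fails, some European payoff $f$ separates $\mu_2$ from $\EE$. The next result converts the separation margin into an improvement for an exotic payoff.

\begin{prop}\label{prop_american}
Let $f\in\Clin(\R)$. Then
\begin{equation}\label{eq_american}
\inf_{\text{models}}\ \sup_{\sigma\le\tau}\E[f(B_\sigma)]=\max_{\rho\in\EE}\rho(f).
\end{equation}
Moreover, for every $\varepsilon>0$ there is a payoff $\Phi$ with
\begin{equation}\label{eq_degree}
\underline P_{1,2,3}(\Phi)-\underline P_{1,3}(\Phi)\ge\mu_2(f)-\max_{\rho\in\EE}\rho(f)-\varepsilon.
\end{equation}
\end{prop}

The payoff constructed in the proof is of barrier type and grows at most linearly in $(B_0,B_\tau)$.

\subsection{Financial Markets with Finitely Many Strikes}\label{sec_finite}

Linear interpolation of finitely many call quotes leads to finitely supported marginals, compare \cite[Section 2.4]{Sester}. Suppose that $\mu_1,\mu_2,\mu_3$ are supported on $y_1<\dots<y_N$. Starting from $r_0:=h$, put $u_j:=\Lambda_{\{r_j>0\}}$ and, as long as $u_j\ne0$,
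\begin{equation}\label{eq_algorithm}
\lambda_j:=\min_{l:\,u_j(y_l)>0}\frac{r_j(y_l)}{u_j(y_l)},\qquad r_{j+1}:=r_j-\lambda_ju_j.
\end{equation}

\begin{prop}\label{prop_algorithm}
The recursion \eqref{eq_algorithm} stops at an index $q\le N$. The marginal $\mu_2$ is redundant if and only if $r_q=0$ and $\sum_{j<q}\lambda_j\le1$. This test takes $O(N^2)$ arithmetic operations, and polynomial time for rational data.
\end{prop}

Restricting attention to two-date payoffs makes the exact question harder.

\begin{prop}\label{prop_hard}
Given finitely supported marginals with rational atoms and weights, it is NP-hard to decide whether \eqref{eq_sester} fails for some $c\in\Clin(\R^2)$. This holds even if $\mu_2$ and $\mu_3$ have at most three atoms each.
\end{prop}

\section{Examples}\label{sec_examples}

\subsection{Examples for the Exclusion of Improvement}

Improvement is excluded whenever $h$ is a suitable convex function of $k$, possibly after a change of num\'eraire.

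\begin{cor}\label{cor_psi}
Let $\ell$ be an affine function that is positive on $\{k>0\}$. Let $\psi:\R\to\R$ be convex, $1$-Lipschitz and zero on $(-\infty,0]$. If $h/\ell=\psi(k/\ell)$ on $\{k>0\}$, then $\mu_2$ is redundant.
\end{cor}

\begin{proof}
On $D$ put $\Psi(y,v):=\ell(y)\psi(v/\ell(y))$ if $\ell(y)>0$, and $\Psi(y,v):=0$ otherwise. This function is continuous, because $0\le\Psi\le v^+$ and $k=0$ on $\{\ell\le0\}$. Near any point where it is positive, it is the perspective of a convex function and hence convex. By Lemma~\ref{lem_glue}~(ii) it is convex on segments in $D$. Thus Theorem~\ref{thm_main}~(iv) holds.
\end{proof}

\begin{prop}[Bachelier and Black--Scholes marginals]\label{prop_bs}
Let $W$ be a standard Brownian motion, and let either $\nu_t=\Law(W_t)$ or $\nu_t=\Law(e^{W_t-t/2})$ for $t\ge0$. Then $\nu_{t_2}$ is redundant between $\nu_{t_1}$ and $\nu_{t_3}$ for all $0\le t_1<t_2<t_3$.
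\end{prop}

\begin{proof}
In the first case let $\ell=1$ and $z=y$. In the second let $\ell(y)=1+y$ and $z=\log y$ for $y>0$. The Bachelier and Black--Scholes formulas show that $\partial_tC_{\nu_t}(y)/\ell(y)$ equals
\[
p(t,z)=\frac{e^{-z^2/2t}}{2\sqrt{2\pi t}}\qquad\text{and}\qquad p(t,z)=\frac{e^{-t/8}}{4\sqrt{2\pi t}}\,\frac{e^{-z^2/2t}}{\cosh(z/2)},
\]
respectively. Both are even in $z$, and $q:=-\partial_zp$ is positive for $z>0$.

We claim that $\partial_t\partial_z\log q\ge0$ for $z>0$. In the first case this derivative is $z/t^2$. In the second, put $b(z):=2z\coth(z/2)$. Then $q$ is the product of $e^{-z^2/2t}(b(z)+t)$ with a function of $t$ and a function of $z$. Hence
\[
\partial_t\partial_z\log q=\frac z{t^2}-\frac{b'(z)}{(b(z)+t)^2},\qquad b'(z)=\frac{\sinh z-z}{\sinh^2(z/2)}\le z,
\]
where the last inequality is equivalent to $2\tanh(z/2)\le z$. The claim follows.

Thus $q(t',z)/q(t,z)$ is nondecreasing in $z>0$ whenever $t<t'$. As functions of $z$, both $H:=h/\ell$ and $K:=k/\ell$ are even and vanish at infinity, and $K$ is strictly decreasing on $[0,\infty)$. The ratio
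\[
\frac{H'(z)}{K'(z)}=\frac{\int_{t_1}^{t_2}q(t,z)\,dt}{\int_{t_1}^{t_3}q(t,z)\,dt}\in[0,1]
\]
is nonincreasing in $z>0$, and hence nondecreasing as a function of $K(z)$. So $H=\psi(K)$ for a convex $\psi$ on $[0,K(0)]$ with $\psi(0)=0$ and slopes in $[0,1]$. Extend $\psi$ with slope $0$ to the left and slope $1$ to the right, and apply Corollary~\ref{cor_psi}.
\end{proof}

Other spot values and deterministic volatilities follow by an affine change of the price variable and a change of time. By Corollary~\ref{cor_continuum}, every martingale coupling of finitely many Black--Scholes marginals extends to a martingale with the Black--Scholes marginals at all intermediate times. Consequently these maturities improve no bound for any payoff $c(S_{t_1},\dots,S_{t_n})$. The same holds in the Bachelier model.

\subsection{Examples for Improvement}

\begin{exa}[Common mass]
Let $m:=\mu_1\wedge\mu_3$. If $\mu_2\ge m$ fails, then some bound is improved. Indeed, for $\rho\in\EE$ the function $C_\rho-C_m=(C_\rho-C_{\mu_1})+C_{\mu_1-m}$ is convex by Lemma~\ref{lem_glue}~(ii), so that $\rho\ge m$. This inequality passes to the closed convex hull of $\EE$.
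\end{exa}

\begin{exa}[Symmetric marginals]
Let $\mu_1=\delta_0$, and let $\mu_2,\mu_3$ be symmetric. We show that $\mu_2$ is redundant if and only if
\begin{equation}\label{eq_hazard}
\mu_2((y,\infty))=\vartheta(y)\,\mu_3((y,\infty))\quad\text{for all }y\ge0,\text{ with }\vartheta:[0,\infty)\to[0,1]\text{ nonincreasing}.
\end{equation}
This is the hazard rate order between $|S_{t_2}|$ and $|S_{t_3}|$.

Here $h$ and $k$ are even. On $[0,\infty)$ they are convex, and their right derivatives are the negatives of the tails in \eqref{eq_hazard}. So \eqref{eq_hazard} says that $h=\psi(k)$ with $\psi$ as in Corollary~\ref{cor_psi}, which gives sufficiency.

Conversely, let $\mu_2$ be redundant. By \eqref{eq_average} below, $h$ is a limit of averages of the even functions $u=\Lambda_{\{r_j>0\}}$ from \eqref{eq_test}. On each component of $\{u>0\}$ the function $k-u$ is affine. Such a component contains $0$, since otherwise $u$ would be convex on it and vanish at both ends. By symmetry, $u=(k-a)^+$ for some $a\ge0$. Limits of averages of these functions have the required form $\psi(k)$.

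Condition \eqref{eq_hazard} fails for the uniform laws $\mu_2$ on $\{-1,1\}$ and $\mu_3$ on $[-2,2]$. Yet \eqref{eq_sester} holds for all $c$, as $\M(\delta_0,\mu_3)$ is a singleton. Path-dependent payoffs are therefore needed for the implication from (i) to (iii).
\end{exa}

\section{Proofs}\label{sec_proofs}

\subsection{Auxiliary Results}

\begin{lem}\label{lem_glue}
Let $g,u,\varphi$ be continuous functions on an interval.
\begin{itemize}
\item[(i)] If every interior point $x$ satisfies $2g(x)\le g(x-t)+g(x+t)$ for all sufficiently small $t>0$, then $g$ is convex.
\item[(ii)] If $\varphi$ is convex, $u\ge0$, and $u+\varphi$ is convex on each component of $\{u>0\}$, then $u+\varphi$ is convex.
\end{itemize}
\end{lem}

\begin{proof}
If $g$ exceeds one of its chords, the inequality in (i) fails at the leftmost point of maximal excess. For (ii), apply (i) to $u+\varphi$. At a zero of $u$ the required inequality is inherited from $\varphi$.
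\end{proof}

A \emph{cap} of a continuous function $\kappa\ge0$ is a continuous $u$ with $0\le u\le\kappa$ such that $\kappa-u$ is affine on each component of $\{u>0\}$.

\begin{lem}\label{lem_caps}
\begin{itemize}
\item[(i)] The map $\rho\mapsto C_\rho-C_{\mu_1}$ is a bijection from $\EE$ onto the caps of $k$.
\item[(ii)] If $u_n$ is a cap of $\kappa_n$, and $u_n\to u$, $\kappa_n\to k$ locally uniformly, then $u$ is a cap of $k$. In particular, $\EE$ is compact.
\item[(iii)] For every open $O\subseteq\R$, the function $\Lambda_O$ is a cap of $k$.
\end{itemize}
\end{lem}

\begin{proof}
(i) For $\rho\in[\mu_1,\mu_3]$ and $u=C_\rho-C_{\mu_1}$ we have $(k-u)''=\mu_3-\rho$. So $u$ is a cap exactly if $\rho\in\EE$. For any cap $u$, the function $C_{\mu_1}+u$ is convex by Lemma~\ref{lem_glue}~(ii) and lies between $C_{\mu_1}$ and $C_{\mu_3}$. It therefore equals $C_\rho$ for some $\rho\in[\mu_1,\mu_3]$.

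(ii) On a compact interval in $\{u>0\}$, the function $\kappa_n-u_n$ is affine for large $n$.

(iii) Since $0$ is a convex minorant of $k$, we have $0\le\Lambda_O\le k$. If $a$ is a finite endpoint of a component of $O$, then $k(a)-|y-a|$ is an affine minorant of $k$ on that component. Thus $\Lambda_O(y)\le2|y-a|$ there, and $\Lambda_O$ is continuous. Finally, a largest convex minorant is locally affine wherever it lies strictly below $k$, since otherwise it could be raised along a short chord.
\end{proof}

For $\lambda\ge0$ we call $r$ \emph{$\lambda$-admissible} if $r=\Psi(\cdot,k(\cdot))$ with $\Psi$ as in Theorem~\ref{thm_main}~(iv), but $\lambda$-Lipschitz in $v$. Such a $\Psi$ is nonnegative and nondecreasing in $v$, and $0\le r\le\lambda k$.

\begin{lem}\label{lem_peel}
If $r$ is $\lambda$-admissible and $0\le\lambda'\le\lambda$, then $(r-\lambda'\Lambda_{\{r>0\}})^+$ is $(\lambda-\lambda')$-admissible.
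\end{lem}

\begin{proof}
Let $w:=k_{\{r>0\}}$. We first show that $\Psi(y,w(y))=0$ for all $y$. This is clear if $r(y)=0$. On a component $I$ of $\{r>0\}$, put $g(y):=\Psi(y,w(y)-\varepsilon)$ for some $\varepsilon>0$. For $y\in I$ and small $t$, the segment joining the two points $(y\pm t,w(y\pm t)-\varepsilon)$ lies in $D$. Since $w$ is convex on $I$, its midpoint lies on or above $(y,w(y)-\varepsilon)$. Hence $2g(y)\le g(y-t)+g(y+t)$, and $g$ is convex by Lemma~\ref{lem_glue}~(i). Now $0\le g\le r$, and $r$ tends to $0$ at both ends of $I$. So $g=0$, and we let $\varepsilon\downarrow0$.

Define
\[
\widetilde\Psi(y,v):=\big(\Psi(y,v)-\lambda'(v-w(y))^+\big)^+,\qquad(y,v)\in D.
\]
This function is continuous and vanishes for $v\le w(y)$, in particular for $v\le0$. At a point where it is positive we have $w(y)<v\le k(y)$, so $w$ is affine near $y$. Near that point $\widetilde\Psi$ therefore differs from $\Psi$ by an affine function. By Lemma~\ref{lem_glue}~(ii), $\widetilde\Psi$ is convex on segments in $D$. Its slope in $v$ is consequently nonnegative, and it is at most $\lambda-\lambda'$. Finally, $\widetilde\Psi(\cdot,k(\cdot))=(r-\lambda'\Lambda_{\{r>0\}})^+$.
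\end{proof}

\begin{lem}\label{lem_fill}
Every model passes through every $\rho\in\EE$.
\end{lem}

\begin{proof}
For a stopping time $\sigma\le\tau$ write $C_\sigma:=C_{\Law(B_\sigma)}\ge C_{\mu_1}$. The set $\mathcal S$ of those $\sigma$ with $C_\sigma\le C_\rho$ contains $0$. By uniform integrability it is closed under increasing limits. Starting from $\sigma_0=0$, choose $\sigma_{n+1}\ge\sigma_n$ in $\mathcal S$ maximizing $\E[\arctan\sigma_{n+1}]$ up to $2^{-n}$. The limit $\sigma$ is maximal in $\mathcal S$ for the almost sure order.

Let $g:=C_\rho-C_\sigma\ge0$. We claim that $\sigma=\tau$ a.s.\ on $\{g(B_\sigma)>0\}$. The set $\{g>0\}$ is a countable union of open intervals $I$ of length $|I|\le\inf_Ig$. For such an interval let
\[
\sigma':=\tau\wedge\inf\{s\ge\sigma\mid B_s\notin I\}.
\]
Outside $I$ we have $C_{\sigma'}=C_\sigma$ by optional stopping. On $I$ we have $C_{\sigma'}\le C_\sigma+|I|\le C_\rho$. So $\sigma'\in\mathcal S$, and maximality gives $\sigma'=\sigma$. This forces $\sigma=\tau$ on $\{B_\sigma\in I\}$ and proves the claim.

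On $\{g>0\}\subseteq\{C_\rho>C_{\mu_1}\}$ we thus have $\Law(B_\sigma)\le\mu_3=\rho$, that is, $g''\ge0$. By Lemma~\ref{lem_glue}~(ii), $g$ is convex on $\R$. As it vanishes at $\pm\infty$, it is zero.
\end{proof}

We next prove a random walk version of \eqref{eq_american}. Fix $\eta>0$ and $L\in\eta\N$, and put $G:=\eta\Z\cap[-L,L]$ and $G^\circ:=G\setminus\{\pm L\}$. For $\chi:G\to\R$ and $i\in G^\circ$ let
\[
\Delta\chi(i):=\tfrac12\big(\chi(i-\eta)+\chi(i+\eta)\big)-\chi(i).
\]
A \emph{path} is a nearest-neighbour sequence $\omega=(i_0,\dots,i_m)$ in $G^\circ$ with $m\ge0$. A \emph{rule} is a map $\xi$ from paths to $[0,1]$ that does not increase when a path is extended. It describes a randomized stopping time of the simple random walk absorbed at $\pm L$: the number $\xi(\omega)$ is the conditional probability, given $\omega$, of not stopping at any of the times $0,\dots,m$. Started at $i$, the stopped walk gives $\chi$ the expectation $\chi(i)+J_i(\xi,\chi)$, where
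\[
J_i(\xi,\chi):=\sum_{\omega:\,i_0=i}2^{-m}\xi(\omega)\Delta\chi(i_m).
\]
For a fixed $f:G\to\R$, the time value of the American option with payoff $f$ and expiry $\xi$ is
\[
V_i(\xi):=\sup_{\zeta\text{ a rule}}J_i(\xi\zeta,f)\ge0.
\]
Both $J_i$ and $V_i$ vanish for $i=\pm L$. The rules form a compact convex set in the product topology. The sum $\sum_{\omega:\,i_0=i}2^{-m}$ is the expected absorption time and is finite. Hence $J_i$ is affine and continuous in $\xi$, and $V_i$ is convex and continuous. Both depend only on the restriction of $\xi$ to paths starting at $i$, and these restrictions can be chosen independently for different $i$.

\begin{lem}\label{lem_grid}
Let $\alpha\preceq\beta$ be measures on $G$ of equal mass at most one, and let $\kappa:=C_\beta-C_\alpha$. Then there are a rule $\xi$ and a cap $u$ of $\kappa$ such that $\xi$ carries the initial law $\alpha$ to the terminal law $\beta$, the function $\kappa-u$ is $1$-Lipschitz, and
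\[
\sum_{i\in G}\alpha(\{i\})V_i(\xi)\le\frac2\eta\sum_{i\in G^\circ}u(i)\Delta f(i).
\]
\end{lem}

\begin{proof}
\emph{Step 1: Duality.} For $\chi:G\to\R$ and $\lambda\in[0,1]$ let
\[
M_\lambda(i):=\chi(i)+\min_\xi\big\{J_i(\xi,\chi)+\lambda V_i(\xi)\big\}\le\chi(i).
\]
This is continuous and nondecreasing in $\lambda$. The function
\[
(\xi,\chi)\mapsto\sum_i\alpha(\{i\})\big(\chi(i)+J_i(\xi,\chi)+V_i(\xi)\big)-\beta(\chi)
\]
is continuous and convex in $\xi$, which ranges over a compact convex set, and it is affine in $\chi\in\R^G$. By Sion's minimax theorem \cite{Sion}, the minimum over $\xi$ and the supremum over $\chi$ commute. With $\min\emptyset=\infty$ this gives
\begin{equation}\label{eq_minimax}
\min_{\xi\text{ carries }\alpha\text{ to }\beta}\ \sum_i\alpha(\{i\})V_i(\xi)=\sup_\chi\big\{\alpha(M_1)-\beta(\chi)\big\}\le\sup_\chi\,(\alpha-\beta)(M_1).
\end{equation}

\emph{Step 2: Dynamic programming.} Fix $\chi$ and $i\in G^\circ$. On paths starting at $i$, the rules are exactly the maps with $\xi((i))=p$ and $\xi((i,\omega))=p\,\xi'(\omega)$, for some $p\in[0,1]$ and some rule $\xi'$. Put
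\[
a(\xi'):=\frac12\sum_{j=i\pm\eta}\big(\chi(j)+J_j(\xi',\chi)\big),\qquad b(\xi'):=\Delta f(i)+\frac12\sum_{j=i\pm\eta}V_j(\xi').
\]
Then $J_i(\xi,\chi)=p\,(a(\xi')-\chi(i))$. Decomposing $\zeta$ in the same way gives $V_i(\xi)=p\,b(\xi')^+$. Therefore
\begin{equation}\label{eq_dpp}
M_\lambda(i)=\min\Big\{\chi(i),\ \min_{\xi'}\big(a(\xi')+\lambda b(\xi')^+\big)\Big\}.
\end{equation}
For $\lambda=0$ this yields $\Delta M_0\ge0$ on $G^\circ$, and so $(\alpha-\beta)(M_0)\le0$.

Let $O_\lambda:=\{M_\lambda<M_1\}\subseteq G^\circ$ and $i\in O_\lambda$. Then $M_\lambda(i)<\chi(i)$, so $M_\lambda(i)$ equals the inner minimum in \eqref{eq_dpp}, attained at some $\xi'$. We have $b(\xi')>0$, since otherwise $M_1(i)\le a(\xi')=M_\lambda(i)$. Thus $\xi'$ is a local minimizer of the convex function $a+\lambda b$, and hence a global one. The minimum of $a+\lambda b$ is $\lambda\Delta f(i)+\frac12\sum_{j=i\pm\eta}M_\lambda(j)$. We obtain
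\begin{equation}\label{eq_harmonic}
\Delta(M_\lambda+\lambda f)=0\quad\text{on }O_\lambda.
\end{equation}

\emph{Step 3: Decomposition of $M_1$.} Consider
\[
\mathcal D:=\big\{d:G\to[0,\infty)~\big|~d(\pm L)=0,\ \Delta(d+f)\ge0\text{ on }\{d>0\}\big\}.
\]
This set is closed. It is bounded, since $d+f\le\max f$ by the maximum principle.

The finite sets $O_\lambda$ decrease in $\lambda$. Choose $0=\lambda_0<\dots<\lambda_q=1$ such that $O_\lambda$ equals a fixed set $O^j$ for $\lambda\in(\lambda_{j-1},\lambda_j)$, and put
\[
d_j:=\frac{M_{\lambda_j}-M_{\lambda_{j-1}}}{\lambda_j-\lambda_{j-1}}\ge0.
\]
By continuity in $\lambda$, the function $d_j$ vanishes outside $O^j$, and \eqref{eq_harmonic} gives $\Delta(d_j+f)=0$ on $O^j$. So $d_j\in\mathcal D$. As $M_1-M_0$ is a convex combination of the $d_j$, we get for every $\chi$
\begin{equation}\label{eq_D}
(\alpha-\beta)(M_1)\le\max_{d\in\mathcal D}\,(\alpha-\beta)(d).
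\end{equation}

\emph{Step 4: The cap.} Let $d$ attain this maximum, and let $F:=\{d=0\}$. Define $u$ as $\kappa$ minus the linear interpolation of $\kappa|_F$ on $[-L,L]$, and as zero elsewhere. Since $\kappa$ is nonnegative, $1$-Lipschitz and zero outside $(-L,L)$, so is $\kappa-u$. Moreover $u=0$ on $F$, and $(\beta-\alpha)(\{i\})=\frac2\eta\Delta u(i)$ for $i\in G\setminus F$. For every $g:G\to\R$ vanishing on $F$, summation by parts gives
\begin{equation}\label{eq_parts}
(\alpha-\beta)(g)=-\frac2\eta\sum_{i\in G\setminus F}u(i)\Delta g(i).
\end{equation}
For $i\in G\setminus F$, let $g_i$ vanish on $F$ and solve $\Delta g_i=-\one_{\{i\}}$ on $G\setminus F$. Then $d-\varepsilon g_i\in\mathcal D$ for small $\varepsilon>0$. Maximality of $d$ and \eqref{eq_parts} yield $u(i)\ge0$. Since $u$ is affine between grid points, it is a cap of $\kappa$.

Finally, $-\Delta d\le\Delta f$ on $G\setminus F$, so \eqref{eq_parts} gives $(\alpha-\beta)(d)\le\frac2\eta\sum_{G^\circ}u\,\Delta f$. Combine this with \eqref{eq_minimax} and \eqref{eq_D}.
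\end{proof}

A payoff cannot depend on external randomization. We therefore reproduce a rule by hitting times of the Brownian path, in a way that gives the option holder no advantage in any filtration.

\begin{lem}\label{lem_simulation}
Let $\xi$ be a rule, let $i\in G^\circ$, and extend $f$ affinely between grid points. There is a stopping time $\theta$ of the canonical filtration with the following properties. For every Brownian motion $B$ started at $i$, in any filtration, $B_{\cdot\wedge\theta}$ stays in $[-L,L]$, the variable $B_\theta$ has the law of the walk stopped by $\xi$, and
\[
\E[f(B_\sigma)]\le f(i)+V_i(\xi)\qquad\text{for all stopping times }\sigma\le\theta.
\]
\end{lem}

\begin{proof}
Let $\omega^-$ be the path $\omega$ without its last entry. Put $p(\omega):=\xi(\omega)/\xi(\omega^-)$, with the conventions $\xi(\emptyset)=1$ and $0/0=0$. Start with $T_0:=0$. Let $A_\omega$ be the event that the construction has produced $\omega=(i_0,\dots,i_m)$ at the times $T_0,\dots,T_m$. On $A_\omega$ set
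\[
T_m':=\inf\{s\ge T_m\mid|B_s-i_m|=p(\omega)\eta\},\qquad T_{m+1}:=\inf\{s\ge T_m'\mid B_s\in G\}.
\]
If $B_{T_{m+1}}\in\{i_m,-L,L\}$, put $\theta:=T_{m+1}$. Otherwise continue with $i_{m+1}:=B_{T_{m+1}}$.

Given $\mathcal F_{T_m'}$, the event $\{B_{T_{m+1}}\ne i_m\}$ has probability $p(\omega)$. Given $\mathcal F_{T_m}$, the two neighbours are equally likely. Hence $\PP(A_\omega)=2^{-m}\xi(\omega^-)$ for paths starting at $i$. So the number of steps is integrable, and $B_\theta$ has the asserted law.

Let $\sigma\le\theta$. Delaying $\sigma$ until the next visit to $G$ preserves both $\sigma\le\theta$ and $\E[f(B_\sigma)]$, so we may assume $B_\sigma\in G$. On $A_\omega$ let $Y:=B_{\sigma\wedge T_{m+1}}-B_{\sigma\wedge T_m}$. If $\sigma<T_m'$, then $Y=0$. If $\sigma\ge T_m'$, then $\sigma\ge T_{m+1}$. Put $\zeta(\omega):=\PP(\sigma\ge T_m'\mid A_\omega)$, with $\zeta(\omega):=0$ if $\PP(A_\omega)=0$. Then
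\[
\PP(A_\omega,Y\ne0)=p(\omega)\,\PP(A_\omega,\sigma\ge T_m')=2^{-m}\xi(\omega)\zeta(\omega).
\]
Since $Y\in\{0,\pm\eta\}$ and $\E[Y\one_{A_\omega}]=0$, each sign carries half of this probability.

For a one-step extension $\omega'=(\omega,j)$ we have
\[
A_{\omega'}\cap\{\sigma\ge T_{m+1}'\}\subseteq A_\omega\cap\{Y=j-i_m\}.
\]
Taking probabilities gives $\xi(\omega)\zeta(\omega')\le\xi(\omega)\zeta(\omega)$. If $\xi(\omega)=0$, then $\zeta(\omega')=0$ by convention. So $\zeta$ is a rule. Summing the increments of $f(B_{\cdot\wedge\sigma})$ over all steps yields $\E[f(B_\sigma)]-f(i)=J_i(\xi\zeta,f)\le V_i(\xi)$.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Proposition~\ref{prop_american}]
For each $\varepsilon>0$ we construct a payoff $\Phi$ such that
\begin{align}
&\E[f(B_\sigma)]\le\E[\Phi]\quad\text{in every model and for every }\sigma\le\tau,\label{eq_dominate}\\
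&\underline P_{1,3}(\Phi)\le\max_{\rho\in\EE}\rho(f)+\varepsilon.\label{eq_cheap}
\end{align}
These imply \eqref{eq_degree} and the inequality $\le$ in \eqref{eq_american}. The reverse inequality follows from Lemma~\ref{lem_fill}.

By uniform integrability, $f$ can be approximated in $L^1(\rho)$, uniformly over $\rho\in[\mu_1,\mu_3]$, by finite sums $a_0+\sum_ja_j(x-y_j)^+$ with dyadic $y_j$. Since a small constant may be added to $\Phi$, we may assume that $f$ has this form. Let $\eta=2^{-n}$ and $L=n$, with $n$ so large that all $y_j$ lie in $G^\circ$. Let $T$ be the first hitting time of $\eta\Z$.

\emph{Step 1: Grid marginals.} Fix a two-point model with endpoints $X^\pm$ and exit time $\tau_0$. Let $\Gamma:=\{T<\tau_0,\ B_T\in G\}$. On $\Gamma$, let $R$ be the first time $s\ge T$ at which $B_s$ is the smallest or the largest point of $G\cap(X^-,X^+)$. Outside $\Gamma$, let $R:=T\wedge\tau_0$. Then $R\le\tau_0$.

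We have $R\to\tau_0$ a.s.\ as $n\to\infty$. Indeed, $T\to0$, and for $0<s<\tau_0$ the path on $[0,s]$ stays in a compact subset of $(X^-,X^+)$, so that $R>s$ for large $n$. By uniform integrability,
\[
e_n:=\E|B_{\tau_0}-B_R|\to0.
\]
The measures $\alpha:=\PP(\Gamma,B_T\in\cdot)$ and $\beta:=\PP(\Gamma,B_R\in\cdot)$ on $G$ satisfy $\alpha\preceq\beta$. Moreover,
\[
\kappa_n:=C_\beta-C_\alpha=C_{\Law(B_R)}-C_{\Law(B_{T\wedge\tau_0})},\qquad\text{so that}\quad\|\kappa_n-k\|_\infty\le e_n+\eta.
\]
Let $\xi$ and $u_n$ be given by Lemma~\ref{lem_grid}.

\emph{Step 2: The payoff.} If $B_T\in G^\circ$, define $\theta\ge T$ by applying Lemma~\ref{lem_simulation} to $B_{T+\cdot}$. Otherwise put $\theta:=T$. With $V_i:=0$ for $i\notin G^\circ$, let
\[
\Phi:=f(B_0)+\one_{\{T<\tau\}}V_{B_T}(\xi)+\Lip(f)\,|B_\tau-B_{\tau\wedge\theta}|.
\]
This is a Borel function of the stopped path, of at most linear growth in $(B_0,B_\tau)$. In any model and for any $\sigma\le\tau$ we have
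\begin{align*}
\E[f(B_{\sigma\wedge T})-f(B_0)]&=0,\\
\E[f(B_{\sigma\wedge\theta})-f(B_{\sigma\wedge T})]&\le\E[\one_{\{T<\sigma\}}V_{B_T}(\xi)]\le\E[\one_{\{T<\tau\}}V_{B_T}(\xi)],\\
\E[f(B_\sigma)-f(B_{\sigma\wedge\theta})]&\le\Lip(f)\,\E|B_\sigma-B_{\sigma\wedge\theta}|\le\Lip(f)\,\E|B_\tau-B_{\tau\wedge\theta}|.
\end{align*}
The first line holds because $f$ is affine between the points of $\eta\Z$. The second is Lemma~\ref{lem_simulation}, applied conditionally on the events $\{T<\sigma,B_T=i\}\in\mathcal F_T$. The third uses that $B_{\cdot\wedge\tau}-B_{\cdot\wedge\tau\wedge\theta}$ is a uniformly integrable martingale. Adding the three lines gives \eqref{eq_dominate}.

\emph{Step 3: A model in which $\Phi$ is cheap.} We modify the model of Step 1. For each atom $i$ of $\beta$, the law $\gamma_i:=\Law(B_{\tau_0}\mid\Gamma,B_R=i)$ has mean $i$. Outside $\Gamma$ put $\tau:=\tau_0$. On $\Gamma$, run $B$ until $\theta$, and then embed $\gamma_{B_\theta}$ by the two-point construction with independent randomization. Let $\tau$ be the resulting time.

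Since $\Gamma\in\mathcal F_{T\wedge\tau_0}$, this defines a stopping time, and $\PP(\Gamma,B_\theta\in\cdot)=\beta$. On $\Gamma$, the pair $(B_{\tau\wedge\theta},B_\tau)$ therefore has the same law as $(B_R,B_{\tau_0})$. Outside $\Gamma$ the two pairs are equal. In particular $B_\tau\sim\mu_3$. On $\Gamma$ the path is bounded until $\theta$ and then follows one of finitely many uniformly integrable embeddings, so $B_{\cdot\wedge\tau}$ is uniformly integrable. We have obtained a model. As $\frac2\eta\sum_{G^\circ}u_n\Delta f=\sum_ja_ju_n(y_j)$, Lemma~\ref{lem_grid} shows that in this model
\[
\E[\Phi]\le\mu_1(f)+\sum_ja_ju_n(y_j)+\Lip(f)\,e_n.
\]
The functions $u_n$ are uniformly bounded and $2$-Lipschitz. By the Arzel\`a--Ascoli theorem and Lemma~\ref{lem_caps}, a subsequence converges locally uniformly to $C_\rho-C_{\mu_1}$ for some $\rho\in\EE$. Along it the right-hand side tends to $\rho(f)$. This gives \eqref{eq_cheap} for a suitable $n$.
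\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]~\\
\framebox{(ii) $\Rightarrow$ (i)}\\
Adjoining an independent variable does not change the law of the stopped path.

\medskip\noindent
\framebox{(i) $\Rightarrow$ (iii)}\\
If (iii) fails, the Hahn--Banach theorem yields a bounded continuous $f$ with $\mu_2(f)>\max_{\rho\in\EE}\rho(f)$. By \eqref{eq_degree}, (i) fails.

\medskip\noindent
\framebox{(iii) $\Rightarrow$ (ii)}\\
We use a form of the compactness of randomized stopping times \cite{BC}, which we prove directly. Fix a model, and let finite convex combinations $\rho_n=\sum_j\lambda_{nj}\rho_{nj}$ of elements of $\EE$ converge to $\mu_2$. Lemma~\ref{lem_fill} provides $\sigma_{nj}\le\tau$ with $B_{\sigma_{nj}}\sim\rho_{nj}$. The adapted processes
\[
Z^n_s:=\sum_j\lambda_{nj}\one_{\{\sigma_{nj}\le s\}}
\]
are distribution functions of random probability measures on $[0,\tau]$.

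Let $m$ be a probability measure on the nonnegative rationals charging each of them. The sequence $(Z^n)$ is bounded in $L^2(\PP\otimes m)$. By Mazur's lemma we may pass to convex combinations of its tails, and then to a subsequence, so that $Z^n_s$ converges a.s.\ for every rational $s$. This preserves the form of $Z^n$ and the convergence $\rho_n\to\mu_2$. The random measures on $[0,\tau]$ then converge weakly a.s., so their quantile functions converge Lebesgue-almost everywhere.

Let $U$ be the adjoined uniform variable. Then $\sigma_n:=\inf\{s\mid Z^n_s\ge U\}\le\tau$ are stopping times with $B_{\sigma_n}\sim\rho_n$, and they converge a.s. Their limit $\sigma\le\tau$ is a stopping time with $B_\sigma\sim\mu_2$.

\medskip\noindent
\framebox{(iii) $\Rightarrow$ (iv)}\\
For a cap $u$ of $k$ put $\Psi_u(y,v):=(v-k(y)+u(y))^+$. At a point of $D$ where $\Psi_u>0$ we have $u(y)>0$, so $\Psi_u$ is affine nearby. By Lemma~\ref{lem_glue}~(ii), $\Psi_u$ is convex on segments in $D$. It vanishes for $v\le0$, is $1$-Lipschitz in each variable, and satisfies $\Psi_u(\cdot,k(\cdot))=u$. By (iii), $h$ is a uniform limit of convex combinations of caps. A locally uniform subsequential limit of the corresponding combinations of the $\Psi_u$ satisfies (iv).

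\medskip\noindent
\framebox{(iv) $\Rightarrow$ (v)}\\
By Lemma~\ref{lem_peel}, $r_j$ is $(1-j/n)$-admissible. Hence $r_n=0$.

\medskip\noindent
\framebox{(v) $\Rightarrow$ (iii)}\\
At a fixed $y$, the positive part in \eqref{eq_test} has an effect at most once, because afterwards $r_j(y)$ and $\Lambda_{\{r_j>0\}}(y)$ are both zero. Since $r_n=0$, we obtain
\begin{equation}\label{eq_average}
0\le\frac1n\sum_{j=0}^{n-1}\Lambda_{\{r_j>0\}}-h\le\frac kn.
\end{equation}
Now let $n\to\infty$ and use Lemma~\ref{lem_caps}.

\medskip
The last assertion of the theorem is (i) for $\Phi=c(B_0,B_\tau)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_continuum}]
Embed $\Q$ by stopping times $0=\sigma_{t_1}\le\dots\le\sigma_{t_n}$ such that $B_{\cdot\wedge\sigma_b}$ is uniformly integrable. Enumerate a countable dense set of further dates and insert them one at a time. If the new date $t$ lies between the neighbouring old dates $s<u$, apply Theorem~\ref{thm_main}~(ii) to $B_{\sigma_s+\cdot}$ and $\sigma_u-\sigma_s$, with a fresh uniform variable. This gives a stopping time $\sigma_t\in[\sigma_s,\sigma_u]$ with $B_{\sigma_t}\sim\nu_t$.

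For each remaining date $t$, let $\sigma_t$ be the infimum of the times constructed for dates larger than $t$. It is a stopping time of the filtration enlarged by all the uniform variables, and $B_{\sigma_t}\sim\nu_t$ by continuity. By optional stopping, $S_t:=B_{\sigma_t}$ is the required martingale.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_algorithm}]
By induction, $r_j$ and $u_j$ are nonnegative, affine between the points $y_l$, and zero outside $(y_1,y_N)$. Each step preserves the zeros of $r_j$ and adds one among the $y_l$. Hence $q\le N$.

If $r_q=0$ and $\sum_j\lambda_j\le1$, then $h$ is a convex combination of the caps $u_j$ and $0$. So Theorem~\ref{thm_main}~(iii) holds.

Conversely, suppose that $r_j$ is $\lambda$-admissible. Lemma~\ref{lem_peel} with $\lambda'=\lambda$ gives $r_j\le\lambda u_j$. Thus $r_j=0$ if $u_j=0$. Otherwise $\lambda_j\le\lambda$, and $r_{j+1}$ is $(\lambda-\lambda_j)$-admissible by the same lemma. If $\mu_2$ is redundant, then $r_0$ is $1$-admissible, and the assertion follows by induction.

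The convex envelope of $N$ sorted points can be computed in $O(N)$ operations, which gives the operation count. For rational data, each value $u_j(y_l)$ is the difference between $k$ and one of its chords and so has polynomial size. The $\lambda_j$ solve a triangular linear system with these coefficients, obtained by evaluating at the new zeros. They therefore have polynomial size as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_hard}]
We reduce from the NP-complete problem \textsc{Partition} \cite{GJ}: given positive integers $w_1,\dots,w_n$ with even sum $W$, decide whether some subfamily sums to $W/2$. Put
\[
\varepsilon:=\frac1{4W},\qquad x_i:=\frac{i\varepsilon}n,\qquad m_i:=\frac{w_i}W,\qquad\bar x:=\sum_im_ix_i,\qquad s:=\frac12+2\varepsilon.
\]
Consider the laws with mean $x$ given by
\begin{align*}
\pi_{x,a}&:=\tfrac a2\delta_{-1}+(1-a-x)\delta_0+(\tfrac a2+x)\delta_1,&&0\le a\le1-x,\\
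\rho_{x,b}&:=\tfrac b2\delta_{-1/2}+(1-b-2x)\delta_0+(\tfrac b2+2x)\delta_{1/2},&&0\le b\le1-2x.
\end{align*}
The put price function of $\pi_{x,a}$ is affine on $[-1,0]$ and on $[0,1]$. Comparing puts at strike $0$ thus shows that $\rho_{x,b}\preceq\pi_{x,a}$ if and only if $b\le2a$. Since $s\le1-2\varepsilon$, the marginals
\[
\mu_1:=\sum_im_i\delta_{x_i},\qquad\mu_2:=\rho_{\bar x,s}=\sum_im_i\rho_{x_i,s},\qquad\mu_3:=\pi_{\bar x,1/2}
\]
increase in convex order.

The elements of $\M(\mu_1,\mu_3)$ are given by conditional laws $\pi_{x_i,a_i}$ with $\sum_im_ia_i=1/2$. By Strassen's theorem, such a coupling extends to an element of $\M(\mu_1,\mu_2,\mu_3)$ if and only if there are $0\le b_i\le\min\{1-2x_i,2a_i\}$ with $\sum_im_ib_i=s$. This is equivalent to
\begin{equation}\label{eq_partition}
\sum_im_i\min\{1-2x_i,2a_i\}\ge s.
\end{equation}
The extendable couplings form a compact convex set. By separation, \eqref{eq_sester} fails for some $c$ if and only if some coupling violates \eqref{eq_partition}.

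If $\sum_{i\in I}m_i=1/2$ for some index set $I$, take $a_i=1-\varepsilon$ on $I$ and $a_i=\varepsilon$ otherwise. The left-hand side of \eqref{eq_partition} is then at most $1/2+\varepsilon<s$.

If there is no such $I$, every coupling satisfies
\[
\sum_im_i\min\{a_i,1-a_i\}\ge\Big|\sum_{i:\,a_i>1/2}m_i-\frac12\Big|\ge\frac1W=4\varepsilon.
\]
Since $\min\{1,2a\}=a+\min\{a,1-a\}$, the left-hand side of \eqref{eq_partition} is at least $1/2+4\varepsilon-2\varepsilon=s$. Thus some two-date bound is improved exactly if a partition exists.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BC} J.~R. Baxter and R.~V. Chacon. Compactness of stopping times. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 40:169--181, 1977.

\bibitem{BCH} M.~Beiglb\"ock, A.~M.~G. Cox, and M.~Huesmann. Optimal transport and Skorokhod embedding. \emph{Inventiones Mathematicae}, 208:327--400, 2017.

\bibitem{BHP} M.~Beiglb\"ock, P.~Henry-Labord\`ere, and F.~Penkner. Model-independent bounds for option prices---a mass transport approach. \emph{Finance and Stochastics}, 17(3):477--501, 2013.

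\bibitem{BHN} M.~Beiglb\"ock, D.~Hobson, and D.~Norgilas. The potential of the shadow measure. \emph{Electronic Communications in Probability}, 27:1--12, 2022.

\bibitem{BL} D.~T. Breeden and R.~H. Litzenberger. Prices of state-contingent claims implicit in option prices. \emph{Journal of Business}, 51(4):621--651, 1978.

\bibitem{BHR} H.~Brown, D.~Hobson, and L.~C.~G. Rogers. The maximum maximum of a martingale constrained by an intermediate law. \emph{Probability Theory and Related Fields}, 119:558--578, 2001.

\bibitem{BHJ} M.~Br\"uckerhoff, M.~Huesmann, and N.~Juillet. Shadow martingales -- a stochastic mass transport approach to the peacock problem. arXiv:2006.10478, 2020.

\bibitem{CW} R.~V. Chacon and J.~B. Walsh. One-dimensional potential embedding. In \emph{S\'eminaire de Probabilit\'es X}, pages 19--23. Springer, 1976.

\bibitem{CGH} J.~Claisse, G.~Guo, and P.~Henry-Labord\`ere. Some results on Skorokhod embedding and robust hedging with local time. arXiv:1511.07230, 2015.

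\bibitem{EK} S.~Eckstein and M.~Kupper. Martingale transport with homogeneous stock movements. \emph{Quantitative Finance}, 21(2):271--280, 2021.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{HOST} P.~Henry-Labord\`ere, J.~Ob{\l}\'oj, P.~Spoida, and N.~Touzi. The maximum maximum of a martingale with given $n$ marginals. \emph{The Annals of Applied Probability}, 26(1):1--44, 2016.

\bibitem{HP} D.~G. Hobson and J.~L. Pedersen. The minimum maximum of a continuous martingale with given initial and terminal laws. \emph{The Annals of Probability}, 30(2):978--999, 2002.

\bibitem{Kallenberg} O.~Kallenberg. \emph{Foundations of Modern Probability}. Springer, second edition, 2002.

\bibitem{MY} D.~B. Madan and M.~Yor. Making Markov martingales meet marginals: with explicit constructions. \emph{Bernoulli}, 8(4):509--536, 2002.

\bibitem{Mis} T.~Misirpashayev. Constructive model-free lower bound for Bermudan options. arXiv:2611.38922, 2026.

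\bibitem{NST} M.~Nutz, F.~Stebegg, and X.~Tan. Multiperiod martingale transport. \emph{Stochastic Processes and their Applications}, 130(3):1568--1615, 2020.

\bibitem{Sester} J.~Sester. On intermediate marginals in martingale optimal transportation. arXiv:2307.09710, 2023.

\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8:171--176, 1958.

\bibitem{SZ} D.~M. Stolyarov and P.~B. Zatitskiy. Theory of locally concave functions and its applications to sharp estimates of integral functionals. arXiv:1412.5350, 2014.

\bibitem{Strassen} V.~Strassen. The existence of probability measures with given marginals. \emph{The Annals of Mathematical Statistics}, 36(2):423--439, 1965.

\end{thebibliography}

\end{document}
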